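# The Depth, Decay Exponent and Scales of a Trace-Class ReLU Network Can Be Learned from a Single Draw

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Bayesian deep learning places a hyperprior on the law of the weights, although all of the data come from one realization of the network. We ask whether that realization determines the hyperparameters. For infinitely wide ReLU networks with trace-class neural network (TNN) priors and at least two inputs, we prove that it does, even though the weights are not identifiable. The output on an arbitrarily small open set determines the depth, the decay exponent $s>1/2$, the weight and bias scales, and the local geometry of every hidden layer. Hence, under any hyperprior, the joint posterior of all four hyperparameters is consistent at almost every value, in both regression and classification. For one hidden layer and input dimension $n$, we find the exact minimax rate from $N$ noisy observations. It is $N^{-n/(4ns+6)}$ for $s$, and larger by a factor $\log N$ for the scales. At no depth can the rate beat $N^{-1/(4s)}$, up to logarithms.

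## 1 Introduction

This work concerns what a hierarchical Bayesian neural network can learn about its own prior. Given $N$ observations $\mathcal D_N$, weights $\theta$ and a hyperparameter $\mu$, the object of interest is the marginal posterior
$$
\pi(d\mu\mid\mathcal D_N)\ \propto\ \pi_0(d\mu)\int \pi(\mathcal D_N\mid\theta)\,\bar\pi(d\theta\mid\mu).
$$
Chada, Cotter, Law and Liang (2026) give a multilevel particle marginal Metropolis–Hastings method (MLPMMH) for this problem. Their prior is the ReLU TNN prior of Sell and Singh (2023) and Chada et al. (2022). They infer the scales $\sigma_A,\sigma_b$, and hold the depth and the decay exponent $s$ fixed. Their theorem bounds the cost of computing the posterior. It leaves open whether the posterior ever finds $\mu$.

There are reasons to doubt that it does. At any fixed finite architecture, the priors for different $(s,\sigma_A,\sigma_b)$ are equivalent measures, so consistency is impossible. Infinitely many parameters need not help: the variance and range of a Matérn field cannot be estimated consistently on a bounded domain of dimension at most three (Zhang, 2004). Nor can one first recover the weights of a ReLU TNN. On a bounded domain a positive fraction of its first-layer units never fire, and another positive fraction are affine.

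The closest earlier work is of two kinds. Fefferman (1994) reconstructs finite networks with a smooth activation from their outputs. Rolnick and Kording (2020), Phuong and Lampert (2020) and Grillo and Montúfar (2026) treat finite ReLU networks through the way the boundaries of their linear regions bend. A TNN has no linear regions, because the boundaries of every layer are dense. For priors, Burt et al. (2020) separate shallow ReLU networks of different finite widths. De Araújo and Gonçalves (2026) show that distinct hyperparameters give distinct kernels in a shallow Gaussian limit, which is weaker than recovery from one draw. We know of no earlier consistency theorem or rate for the hyperparameters of a ReLU TNN.

Several of our ideas have precedents. Aït-Sahalia and Jacod (2009) read an activity index from small jumps. Anderes and Chatterjee (2009) recover a deformation of a Gaussian field from its local anisotropy. Hanin and Rolnick (2019) count the kinks of a random network by integrating over the biases. Our way of ordering the layers is an infinite-width counterpart of the bending argument of Rolnick and Kording.

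### 1.1 Contributions

- **Identifiability at every depth.** For $n\ge2$ and all $s>1/2$, one draw on any open set determines $(D,s,\sigma_A,\sigma_b)$ and the local geometry of each hidden layer (Theorem 4.1).
- **Posterior consistency.** The hierarchical posterior learns all four hyperparameters. So do the width-truncated posteriors when the level grows fast enough (Corollary 4.1).
- **Exact minimax rates.** For one hidden layer and every $n\ge1$, we give upper and lower bounds that match, including the logarithms (Theorem 4.2).
- **A limit at every depth.** The parametric rate is never attainable (Theorem 4.3).

### 1.2 Outline

Section 2 sets up the model. Section 3 explains how the hyperparameters appear in the output and constructs an estimator. Section 4 states the theorems and Section 5 concludes. Supporting results are stated in Appendix A, and the proofs are in Appendix B.

## 2 Model Formulation

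### 2.1 Trace-class neural network priors

The hyperparameter is
$$
\mu=(D,s,\sigma_A,\sigma_b)\in\mathsf S=\{2,3,\dots\}\times(1/2,\infty)\times(0,\infty)^2 .
$$
The network has input $x\in\mathbb R^n$ and $D-1$ infinitely wide ReLU layers. Its weights and biases are independent, with
$$
A_{ij,1}\sim\mathcal N(0,\sigma_A^2i^{-s}),\quad A_{ij,d}\sim\mathcal N(0,\sigma_A^2(ij)^{-s})\ \ (1<d<D),\quad A_{ij,D}\sim\mathcal N(0,\sigma_A^2j^{-s}),
$$
and $b_{i,d}\sim\mathcal N(0,\sigma_b^2i^{-s})$.

Multiply the $i$th hidden preactivation by $i^{s/2}$ and use the homogeneity of the ReLU. With independent standard Gaussians $\xi^d_{ij},\zeta^d_i$ and $\Phi_0(x)=\sigma_Ax$, the network becomes
$$
h^d_i=\sum_j\xi^d_{ij}\Phi_{d-1,j}+\sigma_b\zeta^d_i,\qquad \Phi_{d,j}=\sigma_Aj^{-s}(h^d_j)_+,\qquad g=h^D_1. \tag{2.1}
$$
Let $\mathcal F_d$ be generated by the first $d$ layers. Given $\mathcal F_{d-1}$, the $h_i^d$ are i.i.d. Gaussian fields. Induction gives $\mathbb E|g(x)-g(x')|^r\le C_r|x-x'|^r$ for all $r\ge2$, so we take $g$ continuous.

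The inputs $x_i$ are i.i.d. and independent of the network. In *regression*, $y_i=g(x_i)+\epsilon_i$ with independent $\mathcal N(0,\varsigma^2)$ noise. In *classification*, $y_i$ is drawn from the softmax of at least two outputs. We write $P^N_\mu$ for the law of $\mathcal D_N=(x_i,y_i)_{i\le N}$ when the network is drawn once from the prior with hyperparameter $\mu$.

### 2.2 Local structure

The formal gradients of $h^d_i$ and $\Phi_{d,j}$ are
$$
w^d_i=\sum_j\xi^d_{ij}W_{d-1,j},\qquad W_{d,j}=\sigma_Aj^{-s}\mathbf 1\{h^d_j>0\}\,w^d_j, \tag{2.2}
$$
where $W_{0,j}$ is $\sigma_A$ times the $j$th coordinate vector. For fixed $x$ and $v$,
$$
\varepsilon^{-1}\big(h^d_i(x+\varepsilon v)-h^d_i(x)\big)\to v\cdot w^d_i(x)\quad\text{in }L^2 \text{ as }\varepsilon\downarrow0. \tag{2.3}
$$
This follows by induction, since the Gaussian sum is an isometry and $h^d_j(x)\neq0$ almost surely.

Given $\mathcal F_{d-1}$, write the covariance of $z^d_i=(h^d_i,w^d_i)\in\mathbb R^{1+n}$ as
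$$
M_d=\begin{pmatrix}k_d&k_du_d^\top\\ k_du_d&V_d+k_du_du_d^\top\end{pmatrix}.
$$
Thus $V_d$ is the covariance of the gradient given the value. The matrix $M_d(x)$ records the norm and the induced metric of the representation entering layer $d$. If $E_0$ is the matrix whose only nonzero entry is a $1$ at the top left, then
$$
M_{d+1}=\sigma_b^2E_0+\sigma_A^2\sum_jj^{-2s}\mathbf 1\{h^d_j>0\}\,z^d_j(z^d_j)^\top. \tag{2.4}
$$
Throughout, $\kappa=(n+1+1/s)/2$.

## 3 Hyperparameter Estimation for Neural Networks with Trace-Class Priors

### 3.1 Reading the layers from the output

We first sketch the mechanism behind Theorem 4.1. Along a segment, the gradient of $g$ jumps whenever a hidden unit switches. The number of jumps of size about $\varepsilon$ is of order $\varepsilon^{-1/s}$, which gives $s$.

The small jumps due to layer $d$ have an elliptical distribution of directions, with shape $V_d$. The total is a sum of $D-1$ such distributions, and the sum can be decomposed in only one way. This gives the depth. The shape of layer $d$ itself jumps exactly when an earlier layer switches, which puts the layers in order.

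The scale is harder. A layer in which few units switch, with large weights, has the same small jumps as one in which many switch, with small weights. We separate the two by removing the jumps from each shape and measuring the drift that remains. The drift determines $M_d$ up to a constant factor, and a second count of jumps fixes these factors.

### 3.2 An estimator for one hidden layer

Consider regression with $D=2$ and inputs uniform on the unit ball $\mathbb B$. Put $\rho=\sigma_b/\sigma_A$, and let $(s,\sigma_A,\rho)$ range over a known compact box $\mathsf K\subset(1/2,\infty)\times(0,\infty)^2$. Index the hyperplane $\{v\cdot x=b\}$ by $a=(v,b)\in\mathbb S^{n-1}\times\mathbb R$. Let $da$ be uniform probability in $v$ times Lebesgue measure in $b$.

Fix a smooth radial $\chi\ge0$ supported in $\{|x|<1/2\}$, with $\chi(0)>0$. Fix a smooth $\psi$ supported in $[-1,1]$, with $\psi(0)=1$ and $K$ vanishing moments, where $K>2ns$ on $\mathsf K$. For a bandwidth $\delta\le1$ and $0\le b\le1/2$, set
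$$
F_a(x)=\chi(x-bv)\,\psi\Big(\frac{v\cdot x-b}{\delta}\Big),\qquad \Psi_a=\nabla^2F_a,\qquad R(a,a')=\int_{\{v'\cdot x=b'\}}F_a ,
$$
where $\nabla^2$ is the Laplacian. These are localized ridgelets (Candès, 1999). The Laplacian of $(v'\cdot x-b')_+$ is surface measure on its hyperplane, a fact exploited by Ongie et al. (2020). Its inner product with $\Psi_a$ is therefore $R(a,a')$.

Let $\lambda=(N\delta^3)^{1/2}$ and define
$$
H(s)=\int|R(a,a')|^{1/s}da',\qquad \Theta(b)=\frac1{H(s)}\int\frac{|R(a,a')|^{1/s}}{(1+b'^2/\rho^2)^{\kappa}}\,da',
$$
$$
\alpha=c(s)\,\lambda^{1/s}\sigma_A^{2/s}\rho^{-1}H(s),\qquad c(s)=\frac{\Gamma(1-\frac1{2s})\,\mathbb E|\xi|^{1+1/s}}{2^{1/(2s)}\sqrt{2\pi}}, \tag{3.1}
$$
with $\xi\sim\mathcal N(0,I_n)$. By invariance under rigid motions, $H$ does not depend on $a$.

Draw $P\sim\mathrm{Poisson}(N/2)$ and put $N_*=N/(2|\mathbb B|)$. For a probability measure $\mathsf m$ on hyperplanes, let
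$$
T(\lambda,\mathsf m)=\operatorname{Re}\int\prod_{i\le P}\Big(1+\frac{\mathrm i\lambda\, y_i\Psi_a(x_i)}{N_*}\Big)\,\mathsf m(da).
$$
This is a Poisson estimator (Beskos et al., 2006) of the empirical characteristic function of the ridgelet coefficients; compare Todorov and Tauchen (2012). Let $\mathsf m_1$ and $\mathsf m_2$ be uniform on $\{0\le b\le\iota\}$ and $\{1/2-\iota\le b\le1/2\}$. The constants $\iota,\alpha_0,\alpha_1$ are fixed in the proof and do not depend on the unknown point of $\mathsf K$.

**Algorithm 1.**

1. Choose the smallest $\delta\in\{2^kN^{-1/3}:k\ge0\}\cap(0,1]$ with $T(\lambda,\mathsf m_1)\le1/2$. If there is none, or if $P>N$, return an arbitrary value.
2. Choose $(\hat\alpha,\hat s,\hat\rho)$, with $\hat\alpha\in[\alpha_0,\alpha_1]$ and $\hat s,\hat\rho$ in their ranges, to minimize the distance between $\big(T(\lambda,\mathsf m_1),T(2\lambda,\mathsf m_1),T(\lambda,\mathsf m_2)\big)$ and
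$$
\mathcal G(\alpha,s,\rho)=\Big(\int e^{-\alpha\Theta}d\mathsf m_1,\ \int e^{-2^{1/s}\alpha\Theta}d\mathsf m_1,\ \int e^{-\alpha\Theta}d\mathsf m_2\Big).
$$
3. Solve (3.1) for $\hat\sigma_A$ and set $\hat\sigma_b=\hat\rho\hat\sigma_A$.

## 4 Theoretical results

### 4.1 Main results

**Theorem 4.1.** *Let $n\ge2$, let $U\subset\mathbb R^n$ be open, and let $x_0\in U$. For every probability measure $\pi_0$ on $\mathsf S$ there is a Borel map $\mathcal T$ on $C(U)$ such that, when $\mu\sim\pi_0$ and $g$ follows (2.1),*
$$
\mathcal T\big((g-g(x_0))|_U\big)=\big(D,s,\sigma_A,\sigma_b,M_1(x_0),\dots,M_{D-1}(x_0)\big)\quad\text{almost surely}.
$$
*In particular, the laws of $g|_U$ under any two distinct points of $\mathsf S$ are mutually singular.*

*Proof.* See Appendix B.1.

**Corollary 4.1.** *Let $n\geq2$, and suppose that the support of the input law has nonempty interior. In regression or classification, for every $\pi_0$ and $\pi_0$-almost every $\mu$, the posterior $\pi(\cdot\mid\mathcal D_N)$ converges weakly to $\delta_\mu$ almost surely.*

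*Suppose also that $\mathbb E|x_1|^2<\infty$ and that $N2^{-(2s-1)l_N}\to0$ for $\pi_0$-almost every $\mu$. Then the posterior computed at width $2^{l_N}$ converges to $\delta_\mu$ in probability under the joint law.*

*Proof.* See Appendix B.2.

**Remark 4.1.** Theorem 4.1 does not follow from singularity of the laws of the weights. Suppose $D\ge3$ and give the second layer its own bias scale $\sigma_{b,2}$. Distinct values of $\sigma_{b,2}$ give singular laws of the weights. On a bounded $U$, however, the first $n+1$ first-layer units that are positive throughout $U$ add a term $(1,x)\Gamma(1,x')^\top$ to the covariance of the second layer. Given their indices and the other units, $\Gamma$ has a density, as in Appendix B.5. The law of $g|_U$ involves $\Gamma$ and $\sigma_{b,2}$ only through $\Gamma+\sigma_{b,2}^2E_0$. Translation is continuous in $L^1$, so nearby values of $\sigma_{b,2}$ give laws of $g|_U$ that are not singular.

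### 4.2 Rates

**Theorem 4.2.** *In the setting of Section 3.2, with any $n\ge1$, let $r_N=N^{-n/(4ns+6)}$.*

*(a) Uniformly over $\mathsf K$, Algorithm 1 satisfies*
$$
|\hat s-s|=O_P(r_N),\qquad |\hat\sigma_A-\sigma_A|+|\hat\sigma_b-\sigma_b|=O_P(r_N\log N).
$$

*(b) None of these rates can be improved. For every $\mu$ with $D=2$ and every $\eta>0$, there are $c>0$ and $\mu_N\to\mu$ such that, for all large $N$, we have $\|P^N_{\mu_N}-P^N_\mu\|_{TV}\le\eta$ and*
$$
s_N-s\ge cr_N,\qquad \min(\sigma_{A,N}-\sigma_A,\ \sigma_{b,N}-\sigma_b)\ge cr_N\log N .
$$

*Proof.* See Appendix B.8.

**Theorem 4.3.** *Consider regression with any $D\ge2$, any $n\ge1$ and $\mathbb E|x_1|^2<\infty$. If $\mu_N$ has the same depth as $\mu$ and $|\mu_N-\mu|=o\big(N^{-1/(4s)}(\log N)^{-3/2}\big)$, then $\|P^N_{\mu_N}-P^N_\mu\|_{TV}\to0$.*

*Proof.* See Appendix B.9.

The regression experiment of Chada et al. (2026) has $s=2$. In that model, no procedure estimates the scales faster than $N^{-1/8}$, up to logarithms.

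## 5 Conclusion

The hierarchical ReLU TNN model has a well-defined statistical target. One draw determines both scales, and also the depth and the decay exponent, so all four can be given a hyperprior and learned. The information accumulates slowly, and for one hidden layer we have found its exact rate.

All of these results assume that the true function is drawn from the model. For $D\geq3$ we prove consistency when $n\ge2$, and a lower bound on the error, but no matching upper bound.

## A Supporting results

Fix $\mu$, let $n\ge2$, and fix a segment $x(t)=x_0+te$, $t\in[0,1]$, in $U$, with $e\ne0$. We regard the quantities of Section 2 as functions of $t$, and make the indicators in (2.2) right-continuous. Put
$$
Z_{d,j}=\{t:h^d_j(t)=0\},\qquad Z_d=\bigcup_jZ_{d,j},\qquad Z_{<d}=\bigcup_{d'<d}Z_{d'} .
$$
For $\tau\in Z_{d,j}$, let $\nu_\tau=\sigma_Aj^{-s}w^d_j(\tau)$. The *shape* of layer $d$ is $\bar V_d=V_d/(e^\top V_de)$.

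For a càdlàg path $X$, write $\Delta X(t)=X(t)-X(t-)$ and
$$
\|X\|_p=\sup_t|X(t)|+\sup_{t_0<t_1<\cdots}\Big(\sum_i|X(t_i)-X(t_{i-1})|^p\Big)^{1/p}.
$$
Set $p_*=\max(1,1/s)$, so that $p_*<2$.

### A.1 Regularity along a segment

**Lemma A.1.** *Let $X=(X_j)$ be a deterministic càdlàg path in $\ell^2(\mathbb R^n)$ with $\|X\|_p<\infty$, and let $q>p\ge1$. For independent standard Gaussians $\xi_j$, the series $\sum_j\xi_jX_j$ converges uniformly almost surely. For all $r\geq1$, $\mathbb E\|\sum_j\xi_jX_j\|_q^r\le C\|X\|_p^r$, where $C$ depends only on $n,p,q,r$.*

**Lemma A.2.** *For every $d\ge1$ the following hold almost surely.*

*(a) The matrices $M_d(t)$ are uniformly positive definite.*

*(b) The path $w^d_j$ is càdlàg and continuous off $Z_{<d}$, and $h^d_j$ is a primitive of $e\cdot w^d_j$. The sets $Z_{d,j}$ are finite subsets of $(0,1)$, disjoint from each other and from $Z_{<d}$. We have $e\cdot w^d_j\ne0$ on $Z_{d,j}$, and $Z_d$ is dense. For $f\ge0$,*
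$$
\mathbb E\Big[\sum_{\tau\in Z_{d,j}}f(\tau,w^d_j(\tau))\,\Big|\,\mathcal F_{d-1}\Big]=\int_0^1\!\!\int \frac{f(t,w)\,|e\cdot w|}{\sqrt{2\pi k_d(t)}}\,\mathcal N(0,V_d(t))(dw)\,dt. \tag{A.1}
$$

*(c) $\mathbb E[\,|Z_{d,j}|^2\mid\mathcal F_{d-1}]<\infty$.*

*(d) The path $W_d$ is càdlàg in $\ell^2(\mathbb R^n)$ and continuous off $Z_{<d+1}$. It satisfies $\|W_d\|_p<\infty$ for all $p>p_*$, and $\Phi_d$ is a primitive of $e\cdot W_d$.*

**Lemma A.3.** *Almost surely:*

*(a) for almost every $t$, the shapes $\bar V_1(t),\dots,\bar V_{D-1}(t)$ are distinct;*

*(b) the set of jump times of $\bar V_d$ is exactly $Z_{<d}$;*

*(c) $\Delta V_{d+1}(\tau)=\pm\nu_\tau\nu_\tau^\top$ for $\tau\in Z_d$.*

### A.2 Small jumps and drift

For a constant $C_{n,s}>0$ determined in the proof, let
$$
\Lambda_d(t,y)=C_{n,s}\,\frac{\sigma_A^{1/s}}{\sqrt{k_d(t)\det V_d(t)}}\ \frac{|e\cdot y|}{(y^\top V_d(t)^{-1}y)^{\kappa}}. \tag{A.2}
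$$

**Proposition A.1.** *There are random integrable functions $\beta_d$, positive almost everywhere, with the following property. Let $f$ be Lipschitz, even in $y$, and compactly supported in $[0,1]\times(\mathbb R^n\setminus\{0\})$. Then, in probability as $\varepsilon\downarrow0$,*
$$
\varepsilon^{1/s}\sum_\tau f\big(\tau,\Delta w^D_1(\tau)/\varepsilon\big)\to\sum_{d=1}^{D-1}\iint f(t,y)\,\beta_d(t)\Lambda_d(t,y)\,dy\,dt, \tag{A.3}
$$
$$
\varepsilon^{1/s}\sum_{\tau\in Z_d}f(\tau,\nu_\tau/\varepsilon)\to\iint f(t,y)\Lambda_d(t,y)\,dy\,dt. \tag{A.4}
$$
*Moreover, $\beta_{D-1}$ is a constant that depends only on $s$.*

The finite sets
$$
Z^\varepsilon=\bigcup_{d\le D-2}\{\tau\in Z_d:|\Delta\bar V_{d+1}(\tau)|>\varepsilon\}
$$
increase to $Z_{<D-1}$ as $\varepsilon\downarrow0$. We remove the corresponding jumps by setting
$$
\mathcal R^\varepsilon X(t)=X(t)-X(0)-\sum_{\tau\in Z^\varepsilon,\ \tau\le t}\Delta X(\tau).
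$$

**Proposition A.2.** *For $d\le D-1$, uniformly in $t$ and in probability,*
$$
\mathcal R^\varepsilon\bar V_d(t)\to\int_0^t\big[2(e\cdot u_d)\bar V_d-\bar V_de\,u_d^\top-u_d\,e^\top\bar V_d\big], \tag{A.5}
$$
$$
\mathcal R^\varepsilon u_d(t)\to\int_0^t\big[V_de/k_d-(e\cdot u_d)u_d\big]. \tag{A.6}
$$

## B Proofs of Theoretical results

### B.1 Proof relating to Theorem 4.1

Realize $\mu\sim\pi_0$ and the Gaussians on one standard Borel space. Consider the following countably many limits:

- (2.3) at rational $t$, in the coordinate directions;
- (A.3) and (A.4), for a countable family of test functions that determines vague convergence of even measures;
- (A.5) and (A.6).

They hold in probability for each $\mu$, and hence under the joint law. They therefore hold almost surely along one sequence $\varepsilon\downarrow0$. Let $\Omega_0$ be a Borel set of full measure on which they and the almost sure statements of Appendix A hold. On $\Omega_0$, (A.3) and (A.4) hold for all admissible $f$.

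It suffices to show that two points of $\Omega_0$ with the same $(g-g(x_0))|_U$ have the same $\mu$ and the same $M_d(x_0)$. Indeed, the outputs that correspond to a Borel set of these values, and those that correspond to its complement, are then disjoint analytic sets. Lusin's theorem separates them by a Borel set, so the values are a Borel function of the output.

Take two such points, and mark the second with primes.

**Step 1: the exponent.** By (2.3) and right-continuity, the two output gradients agree on $[0,1)$. The sums in (A.3) are thus the same. Both limits are finite and positive for a nonzero $f\ge0$, so $s=s'$.

**Step 2: the depth.** The limits in (A.3) now agree. For almost every $t$ and all $y\neq0$,
$$
\sum_{d<D}\beta_d(t)\Lambda_d(t,y)=\sum_{d<D'}\beta'_d(t)\Lambda'_d(t,y). \tag{B.1}
$$

If $Q_1,\dots,Q_r$ are positive definite and pairwise non-proportional, the functions $(y^\top Q_ay)^{-\kappa}$ are linearly independent. To see this, restrict them to a generic line $y=y_0+zy_1$. The resulting quadratics in $z$ are positive on $\mathbb R$ and pairwise non-proportional, so their roots in the upper half-plane are distinct. Continue a linear relation analytically towards one root, avoiding the others. Only one of the functions becomes unbounded, so its coefficient vanishes.

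Divide (B.1) by $|e\cdot y|$ and use Lemma A.3(a). For almost every $t$, the two sides have the same shapes and the same individual terms. In particular, $D=D'$.

**Step 3: the order of the layers.** Choose such a $t_0\in(0,1)$ at which all shapes are continuous. The shapes are distinct at $t_0$, so a single permutation matches them at almost every point of an open interval $J\ni t_0$. By right-continuity it matches them throughout $J$.

By Lemmas A.2(b) and A.3(b), the sets of jump times of $\bar V_d$ in $J$ increase strictly with $d$. The permutation is therefore the identity. On $J$ we obtain
$$
\bar V_d=\bar V'_d,\qquad Z_d=Z_d'\ \ (d\le D-2),\qquad Z^\varepsilon=Z'^{\varepsilon}.
$$
Since $\beta_{D-1}$ depends only on $s$, we also have $\Lambda_{D-1}=\Lambda'_{D-1}$ almost everywhere on $J$.

**Step 4: the geometry.** The increments of $\mathcal R^\varepsilon\bar V_d$ within $J$ are the same for both networks. Hence the integrands in (A.5) agree almost everywhere on $J$. With $u=u_d-u_d'$, this says that
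$$
2(e\cdot u)\bar V_d-\bar V_de\,u^\top-u\,e^\top\bar V_d=0 .
$$
Since $n\ge2$, there is $y\ne0$ with $y^\top\bar V_de=0$. Evaluating the quadratic form at $y$ gives $e\cdot u=0$. Applying the matrix to $e$ then gives $u=0$. By right-continuity, $u_d=u_d'$ on $J$.

The same reasoning with (A.6) gives $V_de/k_d=V'_de/k'_d$. The shapes agree, so $V_d/k_d=V_d'/k_d'$. Finally, $k_d=\sigma_b^2+|\Phi_{d-1}|^2$ is Lipschitz, and the derivative of $\log k_d$ is $2e\cdot u_d$. There are therefore constants $\lambda_d>0$ with
$$
M_d=\lambda_dM_d'\quad\text{on }J.
$$

**Step 5: the scales.** Put $a=\sigma_A/\sigma_A'$. By (A.2),
$$
\Lambda_d=(a^2\lambda_d)^{1/(2s)}\Lambda'_d\quad\text{on }J. \tag{B.2}
$$
Step 3 now gives $a^2\lambda_{D-1}=1$.

For $d\le D-2$, Lemma A.3(c) gives $\nu_\tau=\pm\lambda_{d+1}^{1/2}\nu'_\tau$ on $Z_d\cap J$. Apply (A.4) to both networks. Since $\Lambda_d'$ is homogeneous of degree $-n-1/s$ in $y$, we get $\Lambda_d=\lambda_{d+1}^{1/(2s)}\Lambda'_d$ almost everywhere on $J$. Comparison with (B.2) yields $\lambda_{d+1}=a^2\lambda_d$.

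The lower right block of $M_1$ is $\sigma_A^2I_n$, so $\lambda_1=a^2$. Altogether $a^{2D}=1$. Thus $\sigma_A=\sigma_A'$ and every $\lambda_d$ equals $1$. From $k_1=\sigma_A^2|x|^2+\sigma_b^2$ we obtain $\sigma_b=\sigma_b'$.

Almost every $t_0$ was admissible, so $M_d=M_d'$ almost everywhere. By right-continuity they also agree at $t=0$. Mutual singularity follows by taking a two-point hyperprior. ∎

### B.2 Proof relating to Corollary 4.1

Let $U$ be the interior of the support of the input law. By the strong law, the infinite data sequence determines the law of $(x_1,y_1)$ given the network. In regression this determines the continuous function $g|_U$. In classification it determines the scaled difference $(g_1-g_2)/\sqrt2$ of the first two outputs, whose increments have the same law as those of $g$.

By Theorem 4.1, $\mu$ is almost surely a measurable function of the data sequence. Martingale convergence, applied to a countable convergence-determining family of functions of $\mu$, gives the first claim. This last step is the argument of Doob (1949).

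The truncation $g_l$ at width $2^l$ satisfies
$$
\mathbb E|g_l(x)-g(x)|^2\le C_\mu(1+|x|^2)\,2^{-(2s-1)l},
$$
by induction in (2.1); see also Chada et al. (2022, Proposition 4.1). For either likelihood, the Kullback–Leibler divergence of one observation is at most a constant times the squared difference of the outputs.

Pinsker's inequality and dominated convergence in $\mu$ now show that the total variation distance between the two joint laws of $(\mu,\mathcal D_N)$ tends to zero. The expected distance between the two posteriors is at most twice this distance. ∎

### B.3 Proof relating to Lemma A.1

Scale so that $\|X\|_p\le1$, and let $\omega(t)$ be the $p$th power of the $p$-variation of $X$ on $[0,t]$. Then $|X(t')-X(t)|^p\le\omega(t')-\omega(t)$ for $t<t'$. Hence $X=\tilde X\circ\omega$, where $\tilde X$ is $1/p$-Hölder on the range of $\omega$. Extend $\tilde X$ to $[0,1]$ by continuity and linear interpolation, with Hölder constant at most $3$.

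By Kolmogorov's criterion, $\sum_j\xi_j\tilde X_j$ has a version whose $1/q$-Hölder norm has moments bounded in terms of $n,p,q,r$. By the Itô–Nisio theorem, the series converges uniformly to this version. Composing with the monotone function $\omega$ gives the claim. ∎

### B.4 Proof relating to Lemma A.2

Part (d) is immediate for $d=0$, and (a) is immediate for $d=1$. Assume (d) for $d-1$ and (a) for $d$. Condition on $\mathcal F_{d-1}$, on which constants may depend. Write $h=h^d_j$ and $w=w^d_j$.

**Part (b).** Lemma A.1 gives the path properties of $h$ and $w$. It also shows that $\|w\|_p$ has all moments for $p>p_*$.

Write $h=h_0+\sigma_b\zeta$, and let $\varphi$ be the density of $\sigma_b\zeta$. The area formula for the Lipschitz function $h_0$ gives
$$
\mathbb E_\zeta\sum_{\tau:h(\tau)=0}f(\tau,w(\tau))=\int_0^1f(t,w(t))\,|e\cdot w(t)|\,\varphi(h_0(t))\,dt.
$$
Taking expectations gives (A.1).

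Thus the zero set is finite, avoids any given null set, and avoids the times at which $e\cdot w=0$. The units are independent, so their zero sets are disjoint. Each rational interval contains a zero with positive probability, so $Z_d$ is dense.

**Part (c).** The $\ell^2$-valued path $v=e\cdot W_{d-1}$ is bounded away from zero by (a), and has finite $2$-variation. Cut $[0,1)$ into finitely many half-open intervals on which its oscillation is at most a small constant $\varrho_0$. It suffices to treat one interval.

Take a grid $(t_a)$ of mesh $\delta\le1/2$, and let $E_a=\{h(t_a)h(t_{a+1})<0\}$. For $b-a\ge4$, put
$$
L=t_b-t_a,\qquad X=h(t_a),\qquad Y=\frac{h(t_b)-h(t_a)}{L},\qquad G=\Big(\frac{h(t_{c+1})-h(t_c)}{\delta}-Y\Big)_{c=a,b}.
$$
On $E_a\cap E_b$, both $|X|$ and $|X+LY|$ are at most $\delta(|Y|+|G|)$. Hence
$$
|Y|\le4\delta|G|/L\le|G|,\qquad |X|\le2\delta|G|. \tag{B.3}
$$

The Gaussian pair $(X,Y)$ has bounded variances. It is uniformly nondegenerate, because $\operatorname{Var}Y\ge(\inf|v|-\varrho_0)^2$ and $\operatorname{Var}(X\mid Y)\ge\sigma_b^2$. Each coordinate of $G$ has standard deviation at most $\varrho_{ab}$, the oscillation of $v$ on $[t_a,t_{b+1})$.

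Write $G=G^\perp+B(X,Y)^\top$, with $G^\perp$ independent of $(X,Y)$ and $\|B\|\le C\varrho_0$. For small $\varrho_0$, (B.3) implies $|G|\le2|G^\perp|$. Conditioning on $G^\perp$ gives
$$
\mathbb P(E_a\cap E_b)\le C\delta^2\varrho_{ab}^2/L .
$$

For fixed $k=b-a$, the intervals $[t_a,t_{b+1})$ split into $k+1$ families of disjoint intervals. So $\sum_a\varrho_{a,a+k}^2\le(k+1)\|v\|_2^2$. Summing over $4\le k\le1/\delta$ gives a bound independent of $\delta$. The pairs with $|a-b|\le3$ contribute at most $7\,\mathbb E|Z_{d,j}|$. All zeros are sign changes, so Fatou's lemma as $\delta\to0$ proves (c).

**Part (d).** Let $p_*<p<2$. Since the $\ell^2$ norm is at most the $\ell^p$ norm,
$$
\|W_d\|_p^p\le C\sum_j\|W_{d,j}\|_p^p\le C\sum_jj^{-sp}(1+|Z_{d,j}|)^p\,\|w^d_j\|_p^p. \tag{B.4}
$$
The right side has finite mean, by (c), Hölder's inequality and $sp>1$. In particular the coordinate expansion of $W_d$ converges uniformly, which gives the remaining claims.

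**Part (a) for $d+1$.** Choose disjoint open balls $B_0,\dots,B_n$ in $(0,\infty)\times\mathbb R^n$ such that $\sum_kz_kz_k^\top\succeq cI$ whenever $z_k\in B_k$ for all $k$.

At any $t$, both one-sided values of $z^d_j$ are nondegenerate Gaussians. So, for some $r>0$, on each of $(t-r,t)$ and $[t,t+r)$, the path $z_j^d$ stays in any prescribed $B_k$ with positive probability. Finitely many of these neighbourhoods cover $[0,1]$. Each of the finitely many resulting events occurs for some $j$ almost surely. Now apply (2.4). ∎

### B.5 Proof relating to Lemma A.3

We use the following fact. If the $z_j$ are i.i.d. nondegenerate centred Gaussians in $\mathbb R^r$ with first coordinates $h_j$, then
$$
\sigma_b^2E_0+\sigma_A^2\sum_jj^{-2s}\mathbf 1\{h_j>0\}z_jz_j^\top \tag{B.5}
$$
has a density on the symmetric matrices. To see this, condition on all the indicators and on all but the first $r$ active vectors. Those $r$ vectors have a joint density, and the weighted sum of their outer products is a submersion wherever they are linearly independent.

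For fixed $t$ and $d\ge2$, it follows that $M_d(t)$ has a density given $\mathcal F_{d-2}$. The earlier shapes are $\mathcal F_{d-2}$-measurable. Since $n\ge2$, prescribing the shape defines a null set of matrices. Fubini's theorem gives (a).

Next fix $\tau\in Z_{d,j}$. Call the two sides of $\tau$ "on" and "off", according to the state of unit $(d,j)$. No other unit vanishes at $\tau$. By uniform convergence of the series, $w^{d'}_i(\mathrm{on})-w^{d'}_i(\mathrm{off})=c_i^{d'}\nu_\tau$ for $d'>d$, where
$$
c_i^{d+1}=\xi^{d+1}_{ij},\qquad c^{d'+1}_k=\sigma_A\sum_ii^{-s}\xi^{d'+1}_{ki}\mathbf 1\{h^{d'}_i(\tau)>0\}\,c_i^{d'}. \tag{B.6}
$$

Let $\Gamma_{d'}$ be the covariance of $(h_i^{d'}(\tau),w_i^{d'}(\mathrm{off}),c_i^{d'})$ given $\mathcal F_{d'-1}$. For $d'=d+1$ the first two entries do not involve $\xi^{d+1}_{ij}$. Hence $\Gamma_{d+1}=\operatorname{diag}(M_{d+1}(\mathrm{off}),1)$, which is positive definite. Each later $\Gamma_{d'}$ has the form (B.5). By induction it has a density and is positive definite.

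Let $q$ be the covariance of $w(\mathrm{off})$ with $c$, and $r$ the variance of $c$, both conditional on $h$. Then
$$
V_{d'}(\mathrm{on})-V_{d'}(\mathrm{off})=\nu_\tau\tilde q^\top+\tilde q\,\nu_\tau^\top,\qquad \tilde q=q+r\nu_\tau/2 .
$$
For $d'=d+1$ we have $q=0$ and $r=1$, which gives (c). For larger $d'$, the density of $\Gamma_{d'}$ gives $\tilde q\ne0$ almost surely.

In both cases the two positive definite forms differ, but agree on $\nu_\tau^\perp\ne\{0\}$. They are therefore not proportional, and $\bar V_{d'}$ jumps at $\tau$. It is continuous off $Z_{<d'}$ by Lemma A.2(d). This proves (b). ∎

### B.6 Proof relating to Proposition A.1

Fix $d\le D-1$. For $\tau\in Z_{d,j}$ we have $\Delta w^D_1(\tau)=\pm\eta_\tau\nu_\tau$, where $\eta_\tau=c_1^D$ is given by (B.6).

**Truncating the upper layers.** Define $\eta^L_\tau$ by restricting the sums in (B.6) to $i\le L$, keeping the indicators of the full network. Then
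$$
\eta^L_\tau=\sum_{i\le L}\xi^{d+1}_{ij}\,b^L_i(\tau).
$$
Here $b^L$ is a random step function with finitely many steps, and it does not depend on $j$. Conditioning one layer at a time, and bounding the indicators by $1$, gives
$$
\mathbb E[\eta_\tau^2\mid\mathcal F_d]\le C,\qquad \mathbb E[(\eta_\tau-\eta^L_\tau)^2\mid\mathcal F_d]\le CL^{1-2s}. \tag{B.7}
$$

Now run (B.6) at a fixed $t$, starting from a fresh standard Gaussian sequence $\tilde\xi$. The same calculation gives $\mathbb E|b^L(t)-b^{L'}(t)|^2\le CL^{1-2s}$ for $L'>L$. So $b^L$ converges in mean square to an $\ell^2$-valued function $b$, and the full recursion ends at $\langle\tilde\xi,b(t)\rangle$.

Every layer has an active unit at $t$. By induction, every variable in this recursion is therefore conditionally Gaussian with positive variance. Hence $b(t)\ne0$ almost surely. Set
$$
\beta_d(t)=|b(t)|^{1/s}\,\mathbb E|\gamma|^{1/s},\qquad\gamma\sim\mathcal N(0,1).
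$$
This function is integrable because $1/s<2$. For $d=D-1$ we have $|b|=1$.

**The law of large numbers.** Put $m=\varepsilon^{-1/s}$, so that $\nu_\tau/\varepsilon=\sigma_A(j/m)^{-s}w_j^d(\tau)$. Given $\mathcal F_{d-1}$, the measures
$$
\Xi_j=\sum_{\tau\in Z_{d,j}}\delta_{(\tau,\ w^d_j(\tau),\ (\xi^{d+1}_{ij})_{i\le L})}
$$
are i.i.d. Their mean $\bar\Xi$ is the product of the measure in (A.1) and $\mathcal N(0,I_L)$. By the strong law, almost surely,
$$
m^{-1}\sum_{m/K<j\le Km}\delta_{j/m}\otimes\Xi_j\ \to\ \mathbf 1_{[1/K,K]}(r)\,dr\otimes\bar\Xi\quad\text{weakly}.
$$
This is a pathwise statement, so it applies to the random test function $f(t,\sigma_Ar^{-s}\langle\xi,b^L(t)\rangle w)$. That function is bounded, and is continuous off a null set of the limit.

It remains to restore the omitted terms. We use (A.1) and (B.7), with constants depending on $\mathcal F_{d-1}$. In conditional mean:

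- the indices $j\le m/K$ contribute at most $C/K$;
- the indices $j>Km$ contribute at most $CK^{1-2s}$, because $|f(t,y)|\le C|y|^2$;
- replacing $\eta^L_\tau$ by $\eta_\tau$ at the other indices costs at most $CK^{1+s}L^{1/2-s}$.

Let $m$, $L$ and $K$ tend to infinity in that order. The contribution of layer $d$ converges in probability to $\int_0^1\mathbb E_\gamma I_t(|b(t)|\gamma)\,dt$, where
$$
I_t(z)=\int_0^\infty\!\!\int f(t,\sigma_Ar^{-s}zw)\,\frac{|e\cdot w|}{\sqrt{2\pi k_d}}\,\mathcal N(0,V_d)(dw)\,dr .
$$

Substitute $a=\sigma_A|z|r^{-s}$ and $y=aw$, and use the evenness of $f$. With $Q=y^\top V_d^{-1}y$, the integral in $a$ is $\int_0^\infty a^{-n-2-1/s}e^{-Q/(2a^2)}da$. This is a constant times $Q^{-\kappa}$. Hence $I_t(z)=|z|^{1/s}\int f\Lambda_d\,dy$, which determines $C_{n,s}$.

Summing over $d$ proves (A.3). The same argument with $\eta_\tau\equiv1$ proves (A.4). ∎

### B.7 Proof relating to Proposition A.2

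**The gradient has no drift.** We claim that $\|\mathcal R^\varepsilon W_d\|_p\to0$ in probability, for $d\le D-2$ and $p_*<p<2$. This is trivial for $d=0$. Assume it for $d-1$.

The set $Z^\varepsilon\cap Z_{<d}$ is $\mathcal F_{d-1}$-measurable, and hence so is $\mathcal R^\varepsilon W_{d-1}$. Moreover,
$$
\mathcal R^\varepsilon w^d_j=\sum_i\xi^d_{ji}\,\mathcal R^\varepsilon W_{d-1,i}.
$$
Apply Lemma A.1 with an exponent in $(p_*,p)$. All conditional moments of $\|\mathcal R^\varepsilon w^d_j\|_p$ then tend to zero in probability.

Splitting $[0,1]$ at the zeros of $h^d_j$ gives
$$
\|\mathcal R^\varepsilon W_{d,j}\|_p\le Cj^{-s}\Big[(1+|Z_{d,j}|)\,\|\mathcal R^\varepsilon w^d_j\|_p+|Z_{d,j}\setminus Z^\varepsilon|\,\sup_t|w^d_j(t)|\Big].
$$
Take $p$th powers and sum over $j$, as in (B.4). The first terms tend to zero in conditional mean, by Lemma A.2(c) and Hölder's inequality. The second terms tend to zero by dominated convergence, with the right side of (B.4) as dominating series. This proves the claim.

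**The chain rule.** Let $X=(\Phi,W)=(\Phi_{d-1},W_{d-1})$. Each of $\bar V_d$ and $u_d$ has the form $F(X)$. By Lemma A.2(a), $F$ is smooth near the compact closure of the range of $X$.

Take a partition of $[0,t]$ that contains $Z^\varepsilon\cap[0,t]$. On each cell, use the left limit at the right endpoint whenever that endpoint lies in $Z^\varepsilon$. Taylor expansion gives
$$
\begin{aligned}
\mathcal R^\varepsilon F(X)(t)={}&\sum_i\partial_\Phi F(X(t_{i-1}))\int_{t_{i-1}}^{t_i}e\cdot W\\
&+\sum_i\partial_WF(X(t_{i-1}))\big[\mathcal R^\varepsilon W(t_i)-\mathcal R^\varepsilon W(t_{i-1})\big]+O\big(\text{mesh}+\|\mathcal R^\varepsilon W\|_p^2\big).
\end{aligned}
$$

The Love–Young inequality (Young, 1936; Dudley and Norvaiša, 2011, Chapter 3) states that, for $p<2$, an operator-valued path $A$, a vector-valued path $Y$ and every partition,
$$
\Big|\sum_iA(t_{i-1})\big[Y(t_i)-Y(t_{i-1})\big]\Big|\le C_p\|A\|_p\|Y\|_p .
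$$
The second sum is therefore $O(\|\mathcal R^\varepsilon W\|_p)$. Refine the partition, and then let $\varepsilon\downarrow0$. The limit, uniformly in $t$, is $\int_0^t\partial_\Phi F(X)[e\cdot W]$.

Moving $\Phi$ in the direction $e\cdot W$ changes $k$ at rate $2k\,e\cdot u$. It changes $ku$ at rate $(V+kuu^\top)e$, and leaves $V+kuu^\top$ fixed. It follows that
$$
\dot u=Ve/k-(e\cdot u)u,\qquad \dot V=-Ve\,u^\top-u\,e^\top V .
$$
The first identity gives (A.6). The second, with the quotient rule, gives (A.5). ∎

### B.8 Proof relating to Theorem 4.2

Here
$$
g(x)=\sigma_b\zeta+\sigma_A^2\sum_jj^{-s}\gamma_j\,(\xi_j\cdot x+\rho\zeta_j)_+,
$$
with independent standard Gaussians. Let $a_j=(\xi_j,-\rho\zeta_j)/|\xi_j|$ and $c_j=\sigma_A^2j^{-s}\gamma_j|\xi_j|$. Then $\langle g,\Psi_a\rangle=\sum_jc_jR(a,a_j)$.

#### Part (a)

All constants are uniform over $\mathsf K$.

**Localization.** Let $\mathsf d=\min_\pm|a\pm a'|$. We claim that
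$$
|R(a,a')|\le C(1+\mathsf d/\delta)^{-K},\qquad|\langle\Psi_a,\Psi_{a'}\rangle|\le C\delta^{-3}(1+\mathsf d/\delta)^{-K}. \tag{B.8}
$$
Let $\vartheta$ be the sine of the angle between the hyperplanes. Both quantities vanish unless $\mathsf d\le C(\delta+\vartheta)$. The bounds are immediate if $\vartheta\le\delta$.

Otherwise, integrate first along the projection of $v$ onto the hyperplane $a'$. The vanishing moments of $\psi$ and a Taylor expansion of the smooth factor give $O((\delta/\vartheta)^K)$. For the second bound, do the same on each hyperplane parallel to $a'$ in a slab of width $2\delta$. On such hyperplanes $\delta^2\Psi_{a'}$ has uniformly bounded derivatives, and $\psi',\psi''$ also have $K$ vanishing moments. This proves (B.8).

Also, $R\ge c$ when $\mathsf d\le c\delta$, and $R=0$ when $|b'|>1$. With $\delta_*=N^{-1/(2ns+3)}$, it follows that
$$
H(s)\asymp\delta^n,\qquad c\le\Theta\le1,\qquad \alpha\asymp\lambda^{1/s}\delta^n=(\delta/\delta_*)^{n+3/(2s)}. \tag{B.9}
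$$
Choose $C_0\geq2$ so that $e^{-\alpha}\ge3/4$ for $\delta\le\delta_*/C_0$ and $e^{-c\alpha}\le1/4$ for $\delta\ge C_0\delta_*/2$. In the next three steps, $\delta\le C_0\delta_*$ and $\mathsf m\in\{\mathsf m_1,\mathsf m_2\}$.

**The mean.** Integrating out the $\gamma_j$ gives $\mathbb E\cos(\lambda\langle g,\Psi_a\rangle)=\prod_j(1-q(j))$, where
$$
q(r)=\mathbb E\Big[1-\exp\Big(-\tfrac12\lambda^2\sigma_A^4r^{-2s}|\xi_1|^2R(a,a_1)^2\Big)\Big].
$$
The law of $a_1$, weighted by $|\xi_1|^{1/s}$, has density
$$
(2\pi)^{-1/2}\rho^{-1}\,\mathbb E|\xi|^{1+1/s}\,(1+b'^2/\rho^2)^{-\kappa}.
$$
Also $\int_0^\infty(1-e^{-zr^{-2s}})dr=\Gamma(1-\frac1{2s})z^{1/(2s)}$. Together these give $\int_0^\infty q=\alpha\Theta(b)$.

Use $\min(1,z^2)\le|z|^{1/(2s)}$, (B.8) and $K>2ns$. We obtain $q(r)\le Cr^{-1/2}\lambda^{1/(2s)}\delta^n\le Cr^{-1/2}\delta^{n/2}$. Since $q$ decreases, both $|\sum_jq(j)-\int_0^\infty q|$ and $\sum_jq(j)^2$ are $O(\delta^{n/2})$. Hence
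$$
\mathbb E\cos(\lambda\langle g,\Psi_a\rangle)=e^{-\alpha\Theta(b)}+O(\delta^{n/2}).
$$

**Fluctuation of the network.** Let $S=\int\cos(\lambda\langle g,\Psi_a\rangle)\,\mathsf m(da)$. By (B.8), deleting unit $j$ changes $S$ by at most
$$
\int\min\big(2,\lambda|c_jR(a,a_j)|\big)\,\mathsf m(da)\le C\delta^n\min\big(\lambda|c_j|,(\lambda|c_j|)^{n/K}\big).
$$
Since $2n/K<1/s<2$, the Efron–Stein inequality gives $\operatorname{Var}S\le C\delta^{2n}\lambda^{1/s}\le C\delta^n$.

**Sampling noise.** We may extend the sample beyond $N$, since $\mathbb P(P>N)\to0$. Condition on $g$. By the exponential formula for Poisson processes, the product in $T$ has mean $e^{\mathrm i\lambda\langle g,\Psi_a\rangle}$. Its covariance at $a,a'$ is
$$
e^{\mathrm i\lambda\langle g,\Psi_a-\Psi_{a'}\rangle}\big(e^{G(a,a')}-1\big),\qquad G(a,a')=\frac{\lambda^2}{N_*}\int(g^2+\varsigma^2)\Psi_a\Psi_{a'} .
$$

Let $C_g=C(1+\sup_{\mathbb B}g^2)$, which is $O_P(1)$. The kernel $G$ is positive semidefinite, and is dominated as a kernel by $C_g\delta^3\langle\Psi_a,\Psi_{a'}\rangle$. By (B.8), after enlarging $C$, its diagonal is at most $C_g$ and its operator norm on $L^2(\mathsf m)$ is at most $C_g\delta^n$.

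Entrywise multiplication by such a kernel increases operator norms by a factor of at most $C_g$. Expanding the exponential gives
$$
\mathbb E[(T-S)^2\mid g]\le C_ge^{C_g}\delta^n .
$$
All three steps also apply at frequency $2\lambda$, with $2^{1/s}\alpha$ in place of $\alpha$.

**Selection and inversion.** The sum of $\delta^n$ over the bandwidths $\delta\le C_0\delta_*$ is $O(r_N^2)$. So the three statistics equal $\mathcal G(\alpha,s,\rho)+O_P(r_N)$ simultaneously at all these bandwidths. With probability tending to one, the selected bandwidth lies in $[\delta_*/C_0,C_0\delta_*]$. By (B.9), $\alpha$ then lies in a compact interval $[\alpha_0,\alpha_1]\subset(0,\infty)$ that does not depend on $\iota$.

As $\delta\to0$, $\Theta(b)$ converges to $(1+b^2/\rho^2)^{-\kappa}$ in $C^1$ with respect to $(s,\rho)$, uniformly in $b$. This follows from (B.8) and $|R|^{1/s}\,|\log|R||\le C|R|^{1/(2s)}$. As $\delta,\iota\to0$, the map $\mathcal G$ therefore converges in $C^1$ to
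$$
\Big(e^{-\alpha},\ e^{-2^{1/s}\alpha},\ e^{-\alpha(1+1/(4\rho^2))^{-\kappa}}\Big).
$$
This limit is injective and has an invertible triangular Jacobian, so it is bi-Lipschitz on the compact parameter box. Small $C^1$ perturbations on a convex set preserve this property. Fix $\iota$ accordingly.

It follows that $(\hat\alpha,\hat s,\hat\rho)$ has error $O_P(r_N)$. Finally, (3.1) gives
$$
\log\sigma_A=\frac s2\log\frac{\alpha\rho}{c(s)H(s)}-\frac12\log\lambda .
$$
Since $H\asymp\delta^n$ and $|H'|\le C\delta^n$, the right side has Lipschitz constant $O(\log N)$ in $(\alpha,s,\rho)$. This proves (a).

#### Part (b)

We move the exponent and the scales together, as Brouste and Masuda (2018) do for stable processes. Let $L=\lceil r_N^{-2}\rceil$. For $\varepsilon\ge0$, consider
$$
\big(s+\varepsilon,\ \sigma_AL^{\varepsilon/2},\ \sigma_bL^{\varepsilon/2}\big).
$$

Condition on the inputs and on all $(\xi_j,\zeta_j)$. Put $\phi_j=((\xi_j\cdot x_i+\rho\zeta_j)_+)_{i\le N}$ and $\phi_0=(1,\dots,1)$. The responses are centred Gaussian with covariance
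$$
\Sigma=\varsigma^2I+\sum_{j\ge0}\omega_j\phi_j\phi_j^\top,\qquad \omega_0=\sigma_b^2L^\varepsilon,\quad\omega_j=\sigma_A^4j^{-2s}(L/j)^{2\varepsilon}.
$$
Let $A$ have columns $A_j=\omega_j^{1/2}\Sigma^{-1/2}\phi_j$, so that $\|A\|\le1$. Let $\ell_j=\partial_\varepsilon\log\omega_j$. The Fisher information for $\varepsilon$ is
$$
\tfrac12\|A\operatorname{diag}(\ell)A^\top\|_F^2\le\tfrac12\sum_j\ell_j^2|A_j|^2 .
$$
The indices $j\le L$ contribute at most $\log^2L+4\sum_{j=1}^L\log^2(L/j)\le CL$.

For the other indices we use an approximation. For $m\ge1$, take a net of mesh $m^{-1/n}$ in the hyperplanes that meet $\mathbb B$. Let $\mathcal E_m$ be spanned by the affine functions and their products with the indicators of the half-spaces of the net. Its dimension is at most $Cm$. Each $(v\cdot x-b)_+$ differs from an element of $\mathcal E_m$ only on a slab of width $Cm^{-1/n}$, and there by at most $Cm^{-1/n}$. The squared $L^2(\mathbb B)$ error is thus at most $Cm^{-3/n}$.

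Let $Q_k=\sum\omega_j\phi_j\phi_j^\top$, summed over the block $2^kL<j\le2^{k+1}L$. Over this block,
$$
\sum_j|A_j|^2\le\operatorname{tr}\big[(\varsigma^2I+Q_k)^{-1}Q_k\big].
$$
The matrix in brackets is dominated both by $I$ and by $Q_k/\varsigma^2$. Use the first bound on the evaluation vectors of $\mathcal E_m$, and the second on their orthogonal complement. With $z_k=N(2^kL)^{1-2s}$, the expected trace is at most $C(m+z_km^{-3/n})$. It is also at most $Cz_k$. Optimizing gives the bound
$$
Cz_k^{n/(n+3)}\le CL\,2^{-k(2s-1)n/(n+3)} .
$$

On this block $\ell_j^2\le C(k+1)^2$. So the expected Fisher information is at most $CL$, uniformly in $\varepsilon\ge0$.

Total variation distance is bounded by the integral of the square root of the Fisher information. At $\varepsilon=cr_N$ it is therefore at most $Cc$, which is below $\eta$ for small $c$. The exponent has moved by $cr_N$, and each scale by at least a constant times $r_N\log N$. ∎

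### B.9 Proof relating to Theorem 4.3

Let $\varepsilon=|\mu_N-\mu|$, $L=\lceil N^{1/(2s)}\rceil$ and $\underline s=\min(s,s_N)$. For large $N$ we have $\varepsilon\log L\le1$. In the original parametrization, each weight or bias has standard deviation $\sigma k^{-s/2}$. Here $\sigma\in\{\sigma_A,\sigma_b\}$, and the *index* $k$ is $i$, $j$ or $ij$.

Define a hybrid prior that uses $\mu_N$ for indices $k\le L$ and $\mu$ for the others. There are $O(L\log L)$ parameters of the first kind. The Kullback–Leibler divergence between the hybrid prior and the $\mu$ prior is therefore at most $C\varepsilon^2L\log^3L$.

Now couple the hybrid prior and the $\mu_N$ prior through the same standard Gaussians. Their standard deviations differ only for $k>L$, and by at most $C\varepsilon k^{-\underline s/2}\log k$. In both networks the $j$th preactivation at the random input $x_1$ has second moment at most $Cj^{-\underline s}$.

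Let $e_d$ be the sum over $i$ of $i^{-\underline s}$ times the mean square difference of the $i$th preactivations in layer $d$, with $e_0=0$. The weights are independent and centred, and the ReLU is $1$-Lipschitz. Hence
$$
e_{d+1}\le Ce_d+C\varepsilon^2\sum_{ij>L}(ij)^{-2\underline s}\log^2(ij)\le Ce_d+C\varepsilon^2L^{1-2s}\log^3L .
$$
The divergence between the two resulting laws of the data is at most $Ne_D/(2\varsigma^2)$.

Pinsker's inequality and the triangle inequality now give
$$
\|P^N_{\mu_N}-P^N_\mu\|_{TV}^2\le C\varepsilon^2\big(L+NL^{1-2s}\big)\log^3L\le C\varepsilon^2N^{1/(2s)}\log^3N\to0 .\qquad∎
$$

## C Future research directions

- It is open whether the rate of Theorem 4.2 persists for $D\ge3$, and how many observations are needed to determine the depth.
- With one input, all the shapes in (B.1) coincide. Identifying the depth and scales of a deep network in that case needs a different argument.
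- With separate scales in each layer, some hyperparameters are lost, as Remark 4.1 shows. A full description of the identifiable ones would indicate which hyperpriors are worth using.
- The behaviour of the hyperparameter posterior is unknown when the true function is not a draw from a TNN prior.
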